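# Minimizing the Stack Alphabet of Deterministic Visibly Pushdown Automata for Well-Matched Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many stack symbols a deterministic visibly pushdown automaton, accepting by final state, needs if its number of states is unrestricted. Let $\lambda$ be the rate at which the number of residuals of the language grows with the stack height. For languages of well-matched words, we show that the answer is exactly $\lfloor\lambda\rfloor+1$. For other visibly pushdown languages the same formula holds unless $\lambda$ is an integer, in which case it is off by at most one.

For well-matched languages, we further show that minimizing the stack alphabet is **ExpSpace**-complete, and that a fourfold exponential number of states is sufficient and sometimes necessary to attain the optimum. Both lower bounds hold already for reducing three stack symbols to two over a fixed input alphabet.

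**2012 ACM Subject Classification** Theory of computation → Formal languages and automata theory

**Keywords and phrases** visibly pushdown automata, stack alphabet, minimization, descriptional complexity

## 1 Introduction

In a visibly pushdown automaton, each input letter dictates whether the automaton pushes one symbol, pops one symbol, or leaves the stack alone [14, 3]. The deterministic variant (DVPA) has polynomial-time Boolean operations and equivalence checking. Minimizing its number of states, however, is **NP**-complete [8].

Michaliszyn and Otop [16] showed that DVPA can be learned efficiently if the learner can read and overwrite the stack. This makes the stack alphabet a part of the interface of the automaton, as both control letters and answers to stack-content queries are words over it. Their algorithms take this alphabet as given, and they mention reducing it together with the state space as a possible direction. This suggests a more basic question. *How large a stack alphabet does the language itself force, and can this number be computed?*

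For ordinary pushdown automata two symbols always suffice, because a symbol can be spelled out over several stack cells [9]. A DVPA cannot do that, since it gets exactly one cell per call. It can only keep some information in its state and spread it over later cells. There is no obvious bound on how many states are useful for this purpose, so even decidability is unclear.

### 1.1 Our setting and results

We use the model of [16]: acceptance is by final state, and only return transitions inspect the stack. A *$k$-DVPA* is a DVPA with at most $k$ stack symbols, not counting the bottom marker. We write $\mathrm{sym}(L)$ for the least $k\ge1$ such that some $k$-DVPA recognizes $L$.

Let $N_h$ be the number of nonempty residuals of $L$ by words of stack height $h$, and let $\lambda=\limsup_h N_h^{1/h}$. For visibly pushdown languages of well-matched words we prove the following.

- **Characterization** (Theorem 7). A $k$-DVPA for $L$ exists if and only if $\sum_h N_hk^{-h}<\infty$, and $\mathrm{sym}(L)=\lfloor\lambda\rfloor+1$. For $k=1$, the criterion is the Myhill–Nerode condition.
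- **Complexity** (Theorem 11). Deciding whether a given DVPA has an equivalent $k$-DVPA is **ExpSpace**-complete, even if the input is a 3-DVPA and $k=2$.
- **Cost in states** (Theorems 8 and 15). The optimum can always be attained with a fourfold exponential number of states, and going from three symbols to two may require that many.

For languages that are not well-matched, we obtain the same formula whenever $\lambda$ is not a positive integer. Otherwise we show that $\mathrm{sym}(L)\in\{\lambda,\lambda+1\}$, but we do not decide between these two values.

### 1.2 Related work

Work on minimizing DVPA has concentrated on states. Congruences and canonical modular automata were introduced in [2]. State minimization is **NP**-complete [8], also with a single stack symbol [16]. The stack alphabet is named in [8] as another possible measure of size, but it is not pursued there.

The closest decidability result is due to Bárány, Löding and Serre [4]. They decide whether a visibly pushdown automaton is equivalent to a visibly counter automaton, that is, to one with a single stack symbol and tests for small stack heights. We are not aware of an earlier decision procedure for two or more symbols.

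For ordinary deterministic pushdown automata with $n$ states, $p$ stack symbols can be reduced to $p'\ge2$ using $O(np/p')$ states [9]. For real-time automata with a fixed number of states, the number of stack symbols yields a strict hierarchy [13].

The idea of bounding stack alphabets from below by a growth rate is known. Starke [18] does so for real-time pushdown automata, using the topological entropy of languages [17], which counts Nerode classes by the length of test words. We count by stack height, and we prove a matching upper bound. Our characterization is analogous to the finite-state coding theorem for constrained systems [1]; Section 3.1 explains the additional difficulties.

## 2 Preliminaries

The *residual* of a language $L$ by a word $w$ is $w^{-1}L=\{z\mid wz\in L\}$. We write $\log$ for the binary logarithm, and we put $\exp_0(n)=n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$.

**Visibly pushdown automata.** The input alphabet $\Sigma$ is partitioned into *calls* $\Sigma_c$, *local letters* $\Sigma_l$ and *returns* $\Sigma_r$. A DVPA is a tuple $\mathcal A=(\Sigma,\Gamma,Q,q_0,\delta,F)$, where $\delta$ consists of three functions
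$$Q\times\Sigma_c\to Q\times\Gamma,\qquad Q\times\Sigma_l\to Q,\qquad Q\times\Sigma_r\times(\Gamma\cup\{\bot\})\to Q .$$
Its size $|\mathcal A|$ is $|Q|+|\Gamma|$ plus the number of transitions.

**Semantics.** A *configuration* is a pair $(q,u)\in Q\times\Gamma^*$, and its *height* is $|u|$. We write stacks with the **top on the left**. A call pushes one symbol, a local letter leaves the stack unchanged, and a return pops one symbol. A return on the empty stack reads $\bot$ and leaves the stack empty.

By $L(q,u)$ we denote the set of words that lead from $(q,u)$ to a state in $F$, and $L(\mathcal A)=L(q_0,\epsilon)$. A configuration is *reachable* if some word leads to it from $(q_0,\epsilon)$. It is *live* if it is reachable and its language is nonempty. Languages recognized by DVPA are called *visibly pushdown languages* (VPL).

**Well-matched words.** The *height* of a word is the height of the configuration it reaches, which does not depend on the automaton. A word is *well-matched* if it has height $0$ and none of its returns is read on the empty stack. A language is well-matched if all its words are. For a given DVPA, this is an inclusion test and takes polynomial time.

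## 3 Residuals and stack symbols

We begin with the lower bounds on $\mathrm{sym}(L)$.

► **Definition 1.** *For a VPL $L$, let $N_h(L)$ be the number of distinct nonempty residuals $w^{-1}L$ with $w$ of height $h$. The* growth rate *of $L$ is $\lambda(L)=\limsup_{h}N_h(L)^{1/h}$.*

We omit $L$ when it is clear. A configuration determines the residual, so every $k$-DVPA for $L$ satisfies
$$N_h\le|Q|\cdot k^h. \tag{1}$$
Hence $\lambda\le\mathrm{sym}(L)$. For well-matched languages, all heights together obey a single such bound.

► **Lemma 2.** *If a $k$-DVPA with the set of states $Q$ recognizes a well-matched language, then $\sum_hN_hk^{-h}\le|Q|$.*

**Proof.** Suppose that $(q,u)$ and $(q,uu')$ are both live and $u'\neq\epsilon$. Take $z\in L(q,u)$. The run on $z$ from $(q,u)$ never reads $\bot$ and ends with the empty stack. The run on $z$ from $(q,uu')$ therefore uses the same transitions and accepts with the stack $u'$. So the automaton accepts a word of positive height, a contradiction.

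Thus, for each $q$, the set of all $u$ with $(q,u)$ live is prefix-free. By Kraft's inequality [12], the sum of $k^{-|u|}$ over this set is at most $1$. Finally, $N_h$ is at most the number of live configurations of height $h$. ◀

► **Example 3.** The Dyck language with $k$ kinds of brackets has $N_h=k^h$, so it needs more than $k$ stack symbols. Now take two kinds of brackets, and forbid the second kind to occur directly inside itself. Then the $N_h$ are Fibonacci numbers and $\lambda$ is the golden ratio. Theorem 7 will show that two symbols suffice.

### 3.1 Difficulty of recoding the stack

To match the lower bound, we would like to compress the stack of a given automaton. There are two obstacles.

First, the code must be written and read at exactly one symbol per step, and the direction may change at any moment.

Second, we have to encode residuals rather than stacks. There can be exponentially more reachable stacks than residuals, so coding the regular set of reachable stacks as in [1] is not enough. Moreover, a single letter can make information deep in the stack irrelevant, and the cells holding it cannot be reused. Section 7 turns this effect into a lower bound.

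## 4 The structure of configurations

In this section and the next one, we fix a DVPA $\mathcal A$ recognizing a language $L$, not necessarily well-matched. We assume $L\ne\emptyset$, as our results are trivial otherwise.

**Types of stacks.** The *type* of $u\in\Gamma^*$ is the pair $\mathrm{tp}(u)=(R,E)$, where
$$R=\{q\mid (q,u)\text{ is reachable}\},\qquad E=\{(p,q)\mid L(p,u)=L(q,u)\}.$$
Let $t$ be the number of types that occur. It is at most exponential in $|\mathcal A|$.

► **Lemma 4.** *Let $\mathrm{tp}(u)=\mathrm{tp}(u')$, let $q,q'\in Q$, and let $v,v'\in\Gamma^*$ have equal length. Then:*

1. *$(q,vu)$ is reachable if and only if $(q,vu')$ is reachable, and*
2. *$L(q,vu)=L(q',v'u)$ if and only if $L(q,vu')=L(q',v'u')$.*

*In particular, $\mathrm{tp}(vu)=\mathrm{tp}(vu')$.*

**Proof.** Let $(R,E)$ be the common type.

(1) In a run reaching $(q,vu)$, consider the last configuration of height $|u|$. It is $(p,u)$ for some $p\in R$. The rest of the run does not inspect $u$, so it can be repeated from the reachable configuration $(p,u')$. The converse is symmetric.

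(2) On every word, the runs from $(q,vu)$ and $(q',v'u)$ have equal heights at all times. Call a word *shallow* if this height always exceeds $|u|$, and *exposing* if it equals $|u|$ for the first time at the end of the word. Every word is shallow or has an exposing prefix. Hence the two languages are equal if and only if they agree on shallow words and every exposing word leads to a pair of states in $E$. This condition depends on $u$ only through $E$. ◀

By Lemma 4, types are computed by a $t$-state finite automaton reading the stack from the bottom. For each type $\tau$ we can thus fix a stack $u_\tau$ of type $\tau$ with $|u_\tau|<t$.

**Counting residuals.** We count residuals through their lexicographically least representatives, as is usual for automatic structures [11]. We denote the spectral radius of a matrix $M$ by $\rho(M)$.

► **Lemma 5.** *There is a $D\times D$ matrix $M$ with entries in $\{0,\dots,|\mathcal A|\}$, where $D\le\exp_2(|\mathcal A|^{O(1)})$, such that:*

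1. *each entry of $M$ is computable in exponential space,*
2. *$N_h$ is at most the largest row sum of $M^{h+1}$,*
3. *$\rho(M)=\lambda$, and if $N_hk^{-h}\to0$, then $\lambda<k$.*

**Proof.** Write a configuration $(q,u)$ as the word $qu$. Given a pushdown system and an NFA for a set of configurations, NFA for the sets of all its predecessors and of all its successors are computable in polynomial time [7]. This gives a polynomial-size NFA for the live configurations. Applied to the product $\mathcal A\times\mathcal A$, it also gives one for the pairs of configurations of equal height with different languages. These are the predecessors of the pairs in which exactly one state is accepting.

By complementation, product and projection, we obtain an exponential-size NFA for the configurations that have a lexicographically smaller live configuration of the same height and language. We complement it by the subset construction and intersect the result with the live configurations. This yields a DFA of doubly exponential size, which accepts exactly $N_h$ words of length $h+1$. Its states are strings of exponential length, and its transitions are computable in exponential space.

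Call a state of this DFA *useful* if it lies on an accepting run. By Savitch's theorem, usefulness is decidable in exponential space. Let $M_{ij}$ be the number of transitions from $i$ to $j$ if both states are useful, and $0$ otherwise. Claims 1 and 2 follow.

All paths from a useful $i$ to a useful $j$ can be extended to accepting runs by one fixed prefix and one fixed suffix. Hence $(M^{h})_{ij}\le N_{h+c}$ for all $h\ge 1$, where $c$ depends only on $i$ and $j$. Together with Claim 2 and Gelfand's formula, this gives $\rho(M)=\lambda$. It also shows that $N_hk^{-h}\to0$ implies $(M/k)^h\to0$, which means $\rho(M)<k$. ◀

## 5 Recoding the stack

We cut the stack into blocks of $K$ symbols. The incomplete top block is kept in the state. Once it is complete, we replace it by an equivalent representative, whose code is written out during the next $K$ pushes.

► **Lemma 6.** *Let $k\ge2$ and $K\ge1$, and assume that $t(1+N_h)\le k^K$ whenever $K\le h<K+t$. Then $L$ is recognized by a $k$-DVPA with at most $|Q|\,tK(k|\Gamma|)^K$ states.*

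**Proof.** For a type $\tau$, consider the pairs $(q,v)\in Q\times\Gamma^K$ such that $(q,vu_\tau)$ is reachable. Group them by the language $L(q,vu_\tau)$. There are at most $1+N_{K+|u_\tau|}$ groups, and we choose one *$\tau$-representative* in each. Lemma 4 gives the following property.

> (∗) If $\mathrm{tp}(u)=\tau$, $|v|=K$ and $(q,vu)$ is reachable, then $(q,v)$ has a $\tau$-representative $(\hat q,\hat v)$, the configuration $(\hat q,\hat vu)$ is reachable, and $L(\hat q,\hat vu)=L(q,vu)$.

Let $P$ be the set of triples $(\tau,\hat q,\hat v)$ such that $(\hat q,\hat v)$ is a $\tau$-representative. By assumption $|P|\le k^K$. Fix an injection $\mathrm{code}\colon P\to\Delta^K$, where $\Delta=\{0,\dots,k-1\}$.

*States.* The new automaton $\mathcal B$ has the stack alphabet $\Delta$. Its states are tuples $(q,v,\tau,s)$, where $q\in Q$, $v\in\Gamma^*$ with $|v|<K$, $\tau$ is a type, and $s\in\Delta^{K-|v|}$. The initial state is $(q_0,\epsilon,\mathrm{tp}(\epsilon),0^K)$. A state is accepting if $q\in F$.

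*Invariant.* Suppose that $\mathcal B$ has read $w$ and is in the state $(q,v,\tau,s)$ with the stack $\sigma$. We maintain that there are $m\ge0$ and triples $\pi_i=(\tau_i,q_i,v_i)\in P$, for $1\le i\le m$, such that:

- $s\sigma=\mathrm{code}(\pi_m)\cdots\mathrm{code}(\pi_1)\,0^K$,
- $\tau_i=\mathrm{tp}(v_{i-1}\cdots v_1)$ for all $i$, and $\tau=\mathrm{tp}(v_m\cdots v_1)$,
- the *represented configuration* $(q,vv_m\cdots v_1)$ is reachable in $\mathcal A$, and its language is $w^{-1}L$.

The first item gives $|\sigma|=mK+|v|$, which is the height of the represented configuration.

*Local letters.* These update $q$ as in $\mathcal A$.

*Calls.* Let $\delta(q,a)=(q',\gamma)$ and $s=s'd$ with $d\in\Delta$. The automaton pushes $d$. If $|\gamma v|<K$, it moves to $(q',\gamma v,\tau,s')$. Otherwise $s'=\epsilon$. It then takes the $\tau$-representative $(\hat q,\hat v)$ of $(q',\gamma v)$ and moves to
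$$(\hat q,\ \epsilon,\ \mathrm{tp}(\hat vu_\tau),\ \mathrm{code}(\tau,\hat q,\hat v)).$$

*Returns.* Let $a$ be a return. If $\mathcal B$ reads $\bot$, the represented stack is empty, and $q$ is replaced by $\delta(q,a,\bot)$. Otherwise $\mathcal B$ pops some $d$, and there are two cases.

- If $v=\gamma v'$, it moves to $(\delta(q,a,\gamma),v',\tau,sd)$.
- If $v=\epsilon$, then $m\ge1$ and $s=\mathrm{code}(\pi_m)$. The automaton decodes $\tau_m$ and $v_m=\gamma v'$ from $s$, and moves to $(\delta(q,a,\gamma),v',\tau_m,d)$.

Transitions left undefined are never used and can be chosen arbitrarily.

In each case, the first two items of the invariant hold by construction and Lemma 4. The represented configuration makes one step of $\mathcal A$, possibly followed by a replacement as in (∗). So the third item is preserved as well, and $L(\mathcal B)=L$. ◀

We can now determine the optimal number of stack symbols.

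► **Theorem 7.** *Every VPL $L$ satisfies $\lceil\lambda\rceil\le\mathrm{sym}(L)\le\lfloor\lambda\rfloor+1$. If $L$ is well-matched, then for every $k\geq1$ the following are equivalent:*

1. *$L$ is recognized by a $k$-DVPA,*
2. *$\sum_hN_hk^{-h}<\infty$,*
3. *$\lambda<k$.*

*In particular, $\mathrm{sym}(L)=\lfloor\lambda\rfloor+1$ for well-matched $L$.*

**Proof.** Let $L$ be any VPL with $\lambda<k$. If $k\ge2$, then $1+N_h=o(k^h)$, so Lemma 6 applies for large $K$. If $k=1$, then $N_h=0$ for large $h$. Then $L$ has finitely many residuals and is recognized by a DFA, which can be regarded as a 1-DVPA. Together with (1), this proves the general bounds and the implication 3 ⇒ 1.

The implication 1 ⇒ 2 is Lemma 2, and 2 ⇒ 3 follows from Lemma 5. ◀

### 5.1 Complexity of the construction

► **Theorem 8.** *Given a DVPA $\mathcal A$, the number $k=\lfloor\lambda(L(\mathcal A))\rfloor+1$ is computable in exponential space. Moreover, $\mathcal A$ has an equivalent $k$-DVPA with at most $\exp_4(|\mathcal A|^{O(1)})$ states.*

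**Proof.** Let $M$ be the matrix from Lemma 5. We look for the least $k\le|\Gamma|+1$ with $\rho(M)<k$. For a nonnegative matrix, $\rho(M)<k$ holds if and only if all leading principal minors of $kI-M$ are positive [6, Chapter 6]. Integer determinants are computable in uniform **NC** [5], and hence in polylogarithmic space. Our matrix has doubly exponential size and its entries can be recomputed on demand, so exponential space suffices.

We now bound the number of states. We may assume $k<|\Gamma|$, as otherwise $\mathcal A$ itself works. If $k=1$, the integer matrix $M$ is nilpotent, so $N_h=0$ for $h\ge D$. The minimal DFA then has at most $1+D|\mathcal A|^D$ states.

Let $k\geq2$, let $\mathbf 1$ be the all-ones vector, and put
$$z=(kI-M)^{-1}\mathbf 1=\textstyle\sum_{i\ge0}k^{-i-1}M^i\mathbf 1.$$
The entries of $z$ are at least $1/k$. Since $\det(kI-M)$ is a nonzero integer, Cramer's rule bounds them by $Z=D!\,|\mathcal A|^D$. Hence $Mz=kz-\mathbf 1\le(k-1/Z)z$. Using $\mathbf 1\le kz$ and Lemma 5, we get
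$$N_h\le kZ(k-1/Z)^{h+1}\le Zk^{h+2}e^{-h/(kZ)}.$$
Take $K=\lceil kZ\ln(2tZk^{t+1})\rceil$. Then $2tN_h\le k^K$ for $K\le h<K+t$, and also $2t\le k^K$. So Lemma 6 applies. As $K$ is triply exponential, the bound follows. ◀

## 6 Hardness of removing one stack symbol

We construct a 3-DVPA whose stack can be tested by the rest of the input only through a binary *view*. All binary strings will occur as views, except those containing a solution of a given tiling problem. Thus the growth rate drops below $2$ exactly when a solution exists.

Describing non-solutions by their errors is a classical technique [15]. In our case the evidence of an error is stored on the stack, but hidden from the view.

**Tilings.** An instance $I$ consists of a set $T$ of tiles, relations $H,V\subseteq T\times T$, tiles $t_{\rm in},t_{\rm fin}$, and a number $n\ge1$ in unary. A *solution* is an array of tiles with $2^n$ columns and at least one row. Its horizontally adjacent pairs must be in $H$, its vertically adjacent pairs must be in $V$, and it must start with $t_{\rm in}$ and end with $t_{\rm fin}$. Deciding whether a solution exists is **ExpSpace**-complete (see [19]).

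**Encoding.** Let $b=1+n+\lceil\log|T|\rceil$. A *block* is a word in $\{0,1\}^b$. A block starting with $0$ is a *separator*. A block starting with $1$ is a *cell*. The next $n$ bits of a cell are its *address*, and the remaining bits name a tile through a fixed surjection onto $T$.

A *segment* is a possibly empty sequence of cells, and a *round* is a segment followed by a separator. Every sequence of blocks splits uniquely into rounds followed by a segment.

A segment is *plausible* if its addresses are $0,1,\dots,2^n-1$ repeated one or more times, and its tiles, read row by row, satisfy all conditions on a solution except possibly the one on $V$. It is *correct* if it satisfies that condition too. A round is *forbidden* if it is a correct segment followed by $0^b$.

**Stored words and their views.** To *mark* a cell, we replace its leading $1$ by $\star$. A *stored round* is a word of one of three forms:

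- **(R1)** a segment followed by a separator other than $0^b$;
- **(R2)** a segment that is not plausible, followed by $0^b$;
- **(R3)** a segment with exactly two marked cells, followed by $0^b$. The tiles of the marked cells, in order, form a pair outside $V$. Exactly one cell with address $0$ occurs after the first marked cell, up to and including the second.

Let $U\subseteq\{0,1,\star\}^*$ consist of all sequences of stored rounds followed by an unmarked segment.

The set $U$ has an NFA computable in polynomial time. This is clear for (R1) and (R3). For (R2), the NFA guesses one of the following faults:

- the segment is empty;
- its first or last cell has a wrong address or a wrong tile;
- two consecutive cells violate $H$, and the second has a nonzero address;
- some address differs, at a guessed bit position, from the successor modulo $2^n$ of the preceding address.

The *view* $f(u)$ of $u\in U$ is the binary word obtained as follows. In each round of the form (R3), we replace bits $2,\dots,n+1$ of the separator by the bitwise XOR of the two marked addresses. Then we replace every $\star$ by $1$.

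► **Lemma 9.** *The set $f(U)$ consists exactly of the sequences of blocks with no forbidden round.*

**Proof.** The map $f$ sends stored rounds to rounds and does not change the final segment. Rounds (R1) and (R2) are unchanged and are not forbidden. Suppose that the view of a round (R3) is forbidden. Its segment is plausible, so the marked cells lie in consecutive rows. Its separator is $0^b$, so they have equal addresses. They are therefore vertical neighbours violating $V$, which contradicts correctness.

Conversely, take a round that is not forbidden and is of neither form (R1) nor (R2). It consists of a plausible but incorrect segment and $0^b$. Marking two vertical neighbours that violate $V$ gives a round (R3) with this view. ◀

**The automaton.** Let $\mathcal G$ be a polynomial-size NFA for the reversal of $U$, with one initial state, no $\epsilon$-transitions, and numbered transitions. The DVPA $\mathcal A_I$ has the call $c$, the return $r$, the local letters $a$ and $\#$, and the stack alphabet $\{0,1,\star\}$. It works in three phases, and any deviation from them leads to a rejecting sink.

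1. It reads $cc$ and pushes $\star\star$. Then it simulates $\mathcal G$: on a factor $a^ic$ it executes the $i$-th transition of $\mathcal G$, which must start in the current state of $\mathcal G$, and pushes its label. The phase ends with $\#$, read in an accepting state of $\mathcal G$. The stack is now $u{\star}{\star}$ with $u\in U$, and every $u\in U$ can be obtained.
2. It reads $a^j\#$ with $1\le j\le b$, and stores $j$.
3. It reads returns, tracking the position in the current block and the first symbol of that block. Exactly once, directly after popping the $j$-th symbol of some block, it must read $\#$. This is allowed only if the corresponding bit of the view is $1$. When it pops $\star$ at the second position of a block, the stack has become empty. It then accepts if $\#$ has been read in this phase, and it allows no further letters.

One extra bit suffices to compute the view in Phase 3. If $2\le j\le n+1$, the automaton accumulates the XOR of the $j$-th bits of marked cells. It adds this value to the $j$-th bit of the next separator, and resets it at the end of that separator. The upper of the two bottom stars is treated as the start of a marked cell, so it has the view $1$.

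The automaton $\mathcal A_I$ is computable in polynomial time, and its language $L_I$ is well-matched. If Phase 1 ends with the stack $u{\star}{\star}$, the residual is
$$\{a^j\#r^i\#r^{|u|+2-i}\ \mid\ 1\le j\le b,\ \ i\equiv j \pmod b,\ \text{ the word } f(u)1 \text{ has } 1 \text{ at position } i\}. \tag{2}$$
This set is nonempty and it determines $f(u)$.

► **Lemma 10.** *The instance $I$ has a solution if and only if $\lambda(L_I)<2$.*

**Proof.** If there is no solution, then no round is forbidden. By Lemma 9 and (2), $N_{bm+2}\ge2^{bm}$ for all $m$, so $\lambda\ge2$.

Now let $x$ be a correct segment. Put $\varphi=0^bx0^b$ and $p=|\varphi|$. A live configuration of height $h\ge2$ has a stack $y{\star}{\star}$, where $y$ is a suffix of a word in $U$. Cut $y$ into blocks starting from its right end. Write $y=y'y''$, where $y'$ is the shortest prefix ending with a complete separator, or $y'=y$ if there is no such prefix. Then $y''\in U$, and $y'$ contains at most two stars.

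The language of the configuration is determined by its state, $y'$ and $f(y'')$. This is trivial if $y''=\epsilon$. Otherwise, no run inspects $y''$ before it has popped $y'$. At that moment it is either in the sink, or in Phase 3 at a block boundary with the accumulated bit reset. From then on, acceptance depends on $y''$ only through $f(y'')$.

Let $\tilde y$ be the word $y'f(y'')$ with the stars replaced by $1$. The word $\tilde y$ and the positions of the stars determine $y'$ and $f(y'')$. Moreover, $\tilde y$ has no block-aligned occurrence of $\varphi$. Indeed, the first separator of such an occurrence would end no earlier than $y'$ does. Then $x0^b$ would be a round of $f(y'')$, contrary to Lemma 9.

So if we cut $\tilde y$ from the right into pieces of length $p$, no piece equals $\varphi$. There are at most $h^2$ choices for the stars, and hence
$$N_h\le|\mathcal A_I|\cdot h^2\cdot2^p(2^p-1)^{h/p}.$$
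Therefore $\lambda\le(2^p-1)^{1/p}<2$. ◀

Lemma 10 together with Theorems 7 and 8 gives the following.

► **Theorem 11.** *Given a DVPA recognizing a well-matched language and a number $k$, deciding whether there is an equivalent $k$-DVPA is **ExpSpace**-complete. Hardness holds for $k=2$ and 3-DVPA over a fixed four-letter input alphabet.*

► **Remark 12.** The exact formula in Theorem 7 uses the fact that a DVPA has to find out by itself when its stack becomes empty. Suppose that automata may instead test emptiness at any time, including at acceptance. Inequality (1) still holds, so the optimum still lies between $\lceil\lambda\rceil$ and $\lfloor\lambda\rfloor+1$.

Hardness for $k=2$ persists as well. Add to $L_I$ all words obtained by replacing one call and its matching return with new letters $c'$ and $r'$. The new language has a polynomial-size 6-DVPA, and it has between $hN_h$ and $(h+2)N_h$ nonempty residuals of height $h$. If $I$ has a solution, the growth rate is still below $2$. Otherwise, (1) fails for $k=2$ with any number of states.

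## 7 The cost in states

We show that the four exponentials in Theorem 8 are needed. First, we choose a language whose growth rate is below $2$ by at most a triply exponentially small amount. Then we add an operation that leaves the growth rate below $2$, but forces an automaton with $S$ states to waste one bit in every $O(\log S)$ stack cells.

**Long solutions.** Let $I_n$, for $n\ge2$, be the following binary counter of width $2^n$. Tiles are tuples $(x,y,e,g)\in\{0,1\}^4$, consisting of a digit, a carry, and flags for the first column and the first row. We require that $e=1$ implies $y=1$, and that $g=1$ implies $x=0$.

With primes denoting the second tile of a pair, $H$ requires $y'=x\wedge y$ and $g'=g$, while $V$ requires $x'=x\oplus y$ and $e'=e$. We put $t_{\rm in}=(0,1,1,1)$ and $t_{\rm fin}=(1,1,0,0)$.

In every solution, the first row represents $0$, each row is the successor of the previous one modulo $2^{2^n}$, and the last row consists of ones. Counting from $0$ to $2^{2^n}-1$ does give a solution. Hence $L_n=L_{I_n}$ satisfies $\lambda(L_n)<2$, and every correct segment has at least $\ell=2^n\cdot2^{2^n}$ cells.

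Put $m=2^{\ell-2}$ and $h=bm+2$. A uniformly random sequence of $m$ blocks contains $\ell$ consecutive cells with probability at most $m2^{-\ell}=1/4$. By Lemma 9, at least half of these sequences are views. By (2), there is thus a set $W$ of $2^{h-3}$ words with pairwise different nonempty residuals, each of which is a complete Phase 1 with exactly $h$ calls.

**Overwritable values.** Let $X=\{0,1\}^2$. We add the local letter $\Box$ and, for each $d\in X$, the local letters $[d]$ and $\langle d\rangle$. The language $L_n'$ consists of all *decorations* of words from $L_n$, which are obtained as follows.

- Each call is replaced by $[d]ccc$ or by $\Box ccc$. This creates a *frame*, whose *value* is $d$ in the first case and $00$ in the second.
- Each such factor may be followed by one letter $\langle d\rangle$. It changes the value of the most recent $\Box$-frame, if there is one, to $d$.
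- Each return is replaced by $rrr[d]$, where $d$ is the current value of the frame of the matching call.

In words of $L_n$ no call follows a return, so all overwriting takes place before the first return.

► **Lemma 13.** *The language $L'_n$ is well-matched, it has a 3-DVPA of size polynomial in $n$, and it has a 2-DVPA.*

**Proof.** Decorating preserves well-matchedness. The 3-DVPA simulates $\mathcal A_{I_n}$ and keeps the value of the topmost $\Box$-frame in a register in its state. One of the three stack cells of a frame holds the symbol of $\mathcal A_{I_n}$. The other two have nine possible contents, so they can hold a flag and an element of $X$.

An ordinary frame stores its own value. A $\Box$-frame is flagged and stores the previous content of the register, which is restored when the frame is popped. The letter $\langle d\rangle$ writes to the register.

For the last claim, consider a prefix of a word in $L'_n$ with $i$ pending frames. Its residual is determined by a residual of $L_n$ of height $i$, the $i$ values, the position of the topmost $\Box$-frame, and a bounded amount of information about the current factor. This gives $O((i+1)4^iN_i(L_n))$ possibilities, at heights $3i+O(1)$. Hence $\lambda(L'_n)^3\le4\lambda(L_n)<8$, and Theorem 7 applies. ◀

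The next proof uses the edge-isoperimetric inequality for the hypercube: a set $Y$ of vertices spans at most $\frac12|Y|\log|Y|$ edges [10].

► **Lemma 14.** *Every 2-DVPA recognizing $L'_n$ has at least $\exp_4(n)$ states.*

**Proof.** Let $\mathcal B$ be such an automaton with $S$ states. Clearly $S\ge2$. Put $\kappa=\lceil\log S\rceil$ and $e=\lfloor h/\kappa\rfloor$.

Consider a decoration of some $w\in W$. Its residual consists of the words of $w^{-1}L_n$, with the returns decorated by the values of the $h$ frames. So the configuration of $\mathcal B$ after this decoration determines both $w$ and all the values.

*Episodes.* Fix $w\in W$ and write $w=w_1\cdots w_ew'$, where each $w_j$ contains exactly $\kappa$ calls and ends with a call. An *episode* for $w_j$ is a decoration of $w_j$ with exactly one $\Box$ and exactly one letter $\langle d\rangle$, placed at the very end. An episode is specified by the index $i\le\kappa$ of its $\Box$-frame and the resulting tuple of values $y\in X^\kappa$. Later episodes do not change these values.

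*One episode wastes one bit.* Fix episodes for $w_1,\dots,w_{j-1}$. Let $\sigma(i,y)$ be the string that $\mathcal B$ then pushes while reading the episode $(i,y)$ for $w_j$. It does not depend on $y_i$, because $y_i$ is given only by the final local letter. For a string $\sigma$, put
$$Y_\sigma=\{y\mid\sigma(i,y)=\sigma\text{ for some }i\}.$$

We have $|Y_\sigma|\le S$. Otherwise, two episodes with different values would lead to the same configuration. Completing both in the same way, with no further overwriting, would give two decorations of $w$ with different values and the same configuration.

Identify $X^\kappa$ with the hypercube $\{0,1\}^{2\kappa}$, which has $\kappa4^\kappa$ edges. The two ends of an edge differ in a single value $y_i$, so they lie in a common set $Y_\sigma$. Therefore
$$\kappa4^\kappa\le\sum_\sigma\tfrac12|Y_\sigma|\log|Y_\sigma|\le\frac\kappa2\sum_\sigma|Y_\sigma| .$$
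Hence we can select $2\cdot4^\kappa$ episodes for $w_j$ whose pairs $(\sigma(i,y),y)$ are pairwise different.

*Counting configurations.* We make this selection for $j=1,\dots,e$, separately after each choice of the earlier episodes. Then we decorate $w'$ with letters $[d]$ in all possible ways. This gives $2^e4^h$ decorations of $w$. They contain no returns, so any two of them differ in the resulting stack of $\mathcal B$ or in the values. Thus they lead to different configurations.

Decorations of different words of $W$ also lead to different configurations. All these configurations have height $3h$, so
$$2^{h-3}\cdot2^e4^h\le S\cdot2^{3h}.$$
It follows that $e\le\kappa+3$, and so $h<\kappa(e+1)<(\kappa+2)^2$. Since $h\ge2^{\ell-2}$ and $\ell\ge4\exp_2(n)$, we conclude that
$$\log S>\kappa-1>\sqrt h-3\ge2^{\ell/2-1}-3\ge\exp_3(n).$$
◀

Lemmas 13 and 14 give the following.

► **Theorem 15.** *Over a fixed input alphabet, for every $n\ge2$ there is a 3-DVPA of size polynomial in $n$ recognizing a well-matched language, such that an equivalent 2-DVPA exists, but every equivalent 2-DVPA has at least $\exp_4(n)$ states.*

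## 8 Future work

We have determined the optimal stack alphabet of a well-matched language, the complexity of finding it, and the number of exponentials it costs in states. Several questions remain open.

**Integer growth rates.** If $L$ is not well-matched and $\lambda\geq2$ is an integer, we do not know how to decide whether $\lambda$ symbols suffice. The same gap arises for automata with an emptiness test. Lemma 6 relies on a code with some slack, and here there is none.

**Nondeterminism.** Our lower bounds count residuals, so they do not apply to nondeterministic automata. Is the optimal stack alphabet of a nondeterministic visibly pushdown automaton computable?

**Near-optimal alphabets.** By Theorem 15, no efficient learner can always return an automaton with the optimal stack alphabet, whatever access to the stack it has. How many states are needed if we allow one more symbol than the optimum, or twice as many?
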